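\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Gp}{\mathrm{G}_{\rm p}}
\newcommand{\lp}{\lambda_{\rm ppsc}}
\newcommand{\lG}{\lambda_{\rm G}}
\newcommand{\MS}{\mathscr{M}_{\rm S}}
\newcommand{\Mav}{\mathscr{M}_{\rm av}}
\DeclareMathOperator{\range}{range}

\title{\bf A Short Proof of Differentially Private Averaging\\ over Public-Private Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Wang, Liu, Manchester and Shi that noisy gossiping over a private network, followed by consensus over a public network, computes an average with any prescribed accuracy and differential privacy. We give a self-contained proof of about one page. Privacy follows from one translation of the noise vector, and accuracy from one second moment. The proof needs no covering time, no change of coordinates and no covariance matrix. It also gives more: privacy holds for every sequence of gossiping edges, and the noise term of the error bound is linear rather than quadratic in the number of gossips. The original statement does not specify the norm that defines adjacent inputs. We obtain the stated constants for the $\ell_1$ norm, for which the original sensitivity bound is valid. For the Euclidean norm we show that the stated constants fail, and we give constants that work. Finally, for the accompanying linear-equation and optimization protocols, we prove the accuracy claims and refute the privacy claims.
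\end{abstract}

\section{Introduction}

In distributed computation, the agents of a network exchange states in order to evaluate a function of their local data. An eavesdropper who records these states may be able to recover the data. Independent noise on the messages gives differential privacy, but it also moves the result of the computation \cite{NTC}.

Wang, Liu, Manchester and Shi \cite{WLMS} proposed to inject noise that cancels in the sum, using a sparse network of secure links. The agents first run a multi-gossiping Privacy-Preserving/Summation-Consistent (PPSC) mechanism on those links, and then run ordinary consensus in public. We consider their main theorem on this algorithm \cite[Theorem 2]{WLMS}, together with the privacy theorem for the mechanism that it contains \cite[Theorem 1]{WLMS}. Their other two protocols call this algorithm as a subroutine.

The privacy proof in \cite{WLMS} has three stages. It estimates the time by which every agent has gossiped. It then changes coordinates to separate the degenerate directions of the output. Last, it compares two correlated Gaussian densities in the remaining directions.

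\subsection{Contributions}

We work with the independent noise variables instead of the output. Two inputs are adjacent only if the effect of their difference can be reproduced by changing the noise. Replacing one input by the other therefore amounts to translating a standard Gaussian vector by a short vector. This removes the first two stages and reduces the third to an inequality on a half-space. The results are as follows.
\begin{itemize}
\item Theorems \ref{th:ppsc} and \ref{th:av} imply Theorems 1 and 2 of \cite{WLMS}, with adjacency measured in $\ell_1$. Privacy holds with probability one, the lower bound on the number $S$ of rounds is dropped, and the term $2q^2S^2\sigma^2$ in the error bound becomes $2qS\sigma^2$. The whole proof is in Appendices \ref{app:ppsc} and \ref{app:av}. It invokes no result on differential privacy.
\item With Euclidean adjacency the original statements are false (Proposition \ref{pr:euclid}). Our proof covers this case once the noise level is multiplied by the square root of the size of the largest private component.
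\item The accuracy statements in Theorems 3 and 4 of \cite{WLMS} follow from our error bound (Theorems \ref{th:eq} and \ref{th:op}). Their privacy statements are false (Proposition \ref{pr:leak}).
\end{itemize}
The last two items determine how much of \cite{WLMS} can be proved. They are not used in the proof of the main theorem.

\subsection{Related Work}

The PPSC gossip step and its representation $C\beta+D\gamma$ appear in Liu, Wu, Manchester and Shi \cite{LWMS}. For gossiping along a spanning tree, they study privacy under Laplace noise and identify the output covariance with a graph Laplacian. They also remark that updating every node is not essential to their privacy analysis.

The tools we use are known. The Gaussian mechanism goes back to Dwork et al.\ \cite{DKMMN}, and the constant $\kappa$ below, with the half-space argument behind it, is from Le Ny and Pappas \cite{LP}. Nikolov, Talwar and Zhang \cite{NTZ} treat correlated noise by pulling the query back through a linear map and applying the Gaussian mechanism. Sabater, Bellet and Ramon \cite{SBR} analyze pairwise cancelling noise by spreading the difference of two datasets over the graph. These last two arguments are the closest to ours. What we add is that one such translation gives the entire privacy theorem of \cite{WLMS}, whatever edges are selected. Our accuracy argument shortens and sharpens the second-moment estimate of \cite{WLMS}.

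Degenerate Gaussian noise has recently been treated in general. Ren, Wang, Yuan and Shi \cite{RWYS} characterize privacy on affine manifolds, for a different adjacency relation and a noise matrix of full column rank. Lafferty and Roy \cite{LR} treat linear invariants through an orthonormal basis of the constraint space. The PPSC noise matrix has random rank and, in general, dependent columns. Our argument applies to it as it stands, with no reduction to either setting.

\medskip
\noindent{\bf Notation.} We write $e_i$ for the standard basis vectors and $\one$ for the all-ones vector of $\R^n$, and set $J=\one\one^\top/n$. The symbol $\|\cdot\|$ is the Euclidean norm or its operator norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The probability that a standard normal variable exceeds $t$ is $\Q(t)$.

\section{Problem Definition}

\subsection{Public and Private Networks}

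Agent $i\in\{1,\dots,n\}$ holds a number $d_i$, and the agents wish to compute $Jd$. They are joined by two undirected graphs.

\medskip
\noindent{\bf Standing Assumption.} (i) The public graph $\mathrm{G}$ is connected, and its edges have a common weight $a\in(0,1/n]$. (ii) The private graph $\Gp$ has no isolated vertex. (iii) The eavesdropper sees all messages on $\mathrm{G}$. On $\Gp$ it sees which edges are used, but not the messages.
\medskip

Let $A$ be the weighted Laplacian of $\mathrm{G}$, and let $\lG>0$ be its second smallest eigenvalue. Let $q$ be the number of components of $\Gp$, and let $n_{\max}$ be the size of the largest one.

\subsection{Differential Privacy}

Throughout, $\mu>0$, $\epsilon>0$ and $0<\delta<1/2$.

\begin{definition}
A randomized map $\mathscr{M}$ is $(\epsilon,\delta)$-differentially private under an adjacency relation if
\begin{equation}\label{eq:dp}
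\Prob\big(\mathscr{M}(\beta)\in R\big)\le e^{\epsilon}\,\Prob\big(\mathscr{M}(\beta')\in R\big)+\delta
\end{equation}
for all Borel sets $R$ and all adjacent $\beta,\beta'$.
\end{definition}

Put $u=\Q^{-1}(\delta)>0$ and $\kappa=(u+\sqrt{u^2+2\epsilon})/(2\epsilon)$. Thus $\kappa$ is the positive solution of
\begin{equation}\label{eq:kappa}
\frac{u}{\kappa}+\frac{1}{2\kappa^2}=\epsilon .
\end{equation}

\section{The PPSC Mechanism and Averaging Consensus}

In this section, we describe the mechanism and the averaging algorithm of \cite{WLMS} and state their guarantees.

\subsection{The Multi-Gossiping Mechanism}

A \emph{gossip} $(i,j)$ draws an independent noise $\gamma_t\sim\mathcal{N}(0,\sigma^2)$ and changes two states:
\[
(x_i,\;x_j)\ \longmapsto\ (\gamma_t,\;x_i+x_j-\gamma_t).
\]
The mechanism starts from an input $\beta\in\R^n$ and runs for $S\ge1$ rounds. In each round, every component of $\Gp$ picks a uniform vertex $i$ and a uniform neighbor $j$ of $i$, and performs the gossip $(i,j)$. These choices are independent across rounds and components, and independent of the noise.

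The gossips of one round involve disjoint pairs, so all $qS$ gossips may be performed one after another. For a fixed edge sequence, the final state is linear in the input and the noise:
\[
\MS(\beta)=C\beta+D\gamma,\qquad \gamma\sim\mathcal{N}(0,\sigma^2I_{qS}).
\]
The matrices $C$ and $D$ depend only on the edge sequence. Let $\lp$ be the minimum, over all edge sequences of $S$ rounds, of the smallest nonzero singular value of $D$. As in \cite{WLMS}, privacy is always understood conditionally on the edge sequence.

\begin{definition}\label{def:adj}
For a given edge sequence, $\beta$ and $\beta'$ are $\mu$-adjacent if $C(\beta-\beta')\in\range(D)$ and $\|\beta-\beta'\|_1\le\mu$. Euclidean $\mu$-adjacency is defined in the same way, with $\|\beta-\beta'\|\le\mu$.
\end{definition}

Apart from naming the norm, this is the definition in \cite{WLMS}.

\begin{theorem}\label{th:ppsc}
Let $S\ge1$ and $\sigma\ge\mu\kappa/\lp$. For every edge sequence, $\MS$ is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency. If $\sigma\ge\sqrt{n_{\max}}\,\mu\kappa/\lp$, the same holds under Euclidean $\mu$-adjacency.
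\end{theorem}

Theorem 1 of \cite{WLMS} assumes $\sigma\ge\mu\kappa/\lp$ and also
\[
S\ge S_\rho^\ast:=\frac{\log(1-\rho^{1/q})-\log n_{\max}}{\log\big(1-(1+r^\dag)/n_{\max}\big)} .
\]
Here $0<\rho<1$, and $r^\dag$ is the least ratio of minimum to maximum degree in a component of $\Gp$. Its conclusion is privacy for a set of edge sequences of probability at least $\rho$.

No condition on $S$ is needed because adjacency already depends on the edge sequence. For instance, adjacent inputs agree at every agent that has not gossiped. Further rounds are still useful, since they can enlarge the set of adjacent pairs.

\subsection{Discussion: The Norm in the Adjacency Relation}

The proof in \cite{WLMS} bounds the length of $C(\beta-\beta')$ by $\|C\|_1\mu=\mu$. This is valid for $\ell_1$ adjacency. It is not valid for Euclidean adjacency, because $C$ adds coordinates together. The next result shows that no other proof can establish the Euclidean version with the original constants.

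\begin{proposition}\label{pr:euclid}
Let $\Gp$ be the path on four vertices, and take $S=40$, $\rho=1-4(5/8)^{40}$ and $\sigma=4\mu\kappa/3$. Then $S=S^\ast_\rho$ and $\sigma\ge\mu\kappa/\lp$. However, for every $\epsilon>0$ and all sufficiently small $\delta$, the probability that $\MS$ is $(\epsilon,\delta)$-differentially private under Euclidean $\mu$-adjacency is less than $\rho$.
\end{proposition}

\subsection{The Averaging Consensus Algorithm}

The algorithm computes $x(S)=\MS(d)$ over $\Gp$. It then performs $T\ge1$ steps
\[
x(s+1)=(I-A)x(s)
\]
over $\mathrm{G}$ and outputs $x(S+T)$. The public transcript is $\Mav(d)=\big(x(S),\dots,x(S+T-1)\big)$. Since it contains $x(S)$, Proposition \ref{pr:euclid} applies to it too. The main theorem is the following.

\begin{theorem}\label{th:av}
Let $S,T\ge1$.
\begin{itemize}
\item[(i)] If $\sigma\ge\mu\kappa/\lp$, then for every edge sequence $\Mav$ is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency. If $\sigma\ge\sqrt{n_{\max}}\,\mu\kappa/\lp$, the same holds under Euclidean $\mu$-adjacency.
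\item[(ii)] For every $\sigma$,
\begin{equation}\label{eq:mse}
\E\|x(S+T)-Jd\|^2\le(1-\lG)^{2T}\big(n_{\max}\|d\|^2+2qS\sigma^2\big).
\end{equation}
In particular, the mean square error is at most $\nu>0$ whenever
\[
T\ge\frac{\log\nu-\log(n\|d\|^2+2q^2S^2\sigma^2)}{2\log(1-\lG)} .
\]
\end{itemize}
\end{theorem}

The last condition is that of \cite[Theorem 2]{WLMS}. When $\lG=1$, it is read as $T\ge1$.

\section{Linear Equations and Convex Optimization}

In this section, we turn to the other two protocols of \cite{WLMS}.

\subsection{Distributed Computing Protocols}

States now lie in $\R^m$. The averaging algorithm acts on each coordinate, with common edges and independent noises, and $J$ stands for $J\otimes I_m$. Both protocols start from a common point $\zeta_0$ and have the form
\begin{equation}\label{eq:iter}
\phi_0=\Psi_0(\one\otimes\zeta_0),\qquad \phi_{l+1}=\Psi_{l+1}(J\phi_l+\Delta_l),\quad 0\le l<L .
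\end{equation}
Here $J\phi_l+\Delta_l$ is the output of a fresh run of the averaging algorithm on $\phi_l$. The map $\Psi_l$ acts separately at each agent, as follows.
\begin{itemize}
\item[(i)] (Linear equations) Agent $i$ projects orthogonally onto $\{y:H_i^\top y=z_i\}$. The vectors $H_i$ are nonzero and span $\R^m$, and the equations have a common solution $y^\ast$. Two systems are $\mu$-adjacent if, for each $i$, the changes in $H_iH_i^\top/\|H_i\|^2$ and in $z_iH_i/\|H_i\|^2$ have norms adding up to at most $\mu$.
\item[(ii)] (Convex optimization) Agent $i$ maps $y$ to the projection of $y-\alpha_l\nabla f_i(y)$ onto a compact convex set $\mathtt{C}\ni\zeta_0$, where $\alpha_l=1/(l+1)$. The functions $f_i=g_i(\tau_i,\cdot)$ are convex and continuously differentiable on $\R^m$, and the goal is to minimize $f=\sum_if_i$ on $\mathtt{C}$. Two instances are $\mu$-adjacent if $\|\tau_i-\tau_i'\|\le\mu$ for each $i$.
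\end{itemize}
Put $\eta=(1-\lG)^T$. Summing \eqref{eq:mse} over the coordinates gives
\begin{equation}\label{eq:Delta}
\E\big(\|\Delta_l\|^2\mid\phi_l\big)\le\eta^2\big(n\|\phi_l\|^2+2mqS\sigma^2\big).
\end{equation}

\subsection{Accuracy and Privacy}

Let $P_i=I-H_iH_i^\top/\|H_i\|^2$ and $\lambda_H=\|\frac1n\sum_iP_i\|$. Since the $H_i$ span $\R^m$, we have $\lambda_H<1$. Let $\phi^\dag=\max_{y\in\mathtt{C}}\|y\|$. The hypotheses of the next two theorems follow from the conditions on $L$ and $T$ in Theorems 3 and 4 of \cite{WLMS}, respectively.

\begin{theorem}\label{th:eq}
Let $\nu>0$ and $0<\varepsilon_0<1$. Suppose that
\[
2n\|\zeta_0-y^\ast\|^2\Big(\frac{\varepsilon_0+\lambda_H^2}{1+\varepsilon_0}\Big)^{L}\le\nu,\qquad
\eta\le\min\Big\{\frac{1-\lambda_H^2}{5n(1+1/\varepsilon_0)},\ \frac{\nu(1-\lambda_H^2)}{16(n\|y^\ast\|^2+q^2S^2\sigma^2)}\Big\}.
\]
Then the linear-equation protocol satisfies $\E\|\phi_L-\one\otimes y^\ast\|^2\le\nu$.
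\end{theorem}

\begin{theorem}\label{th:op}
Let $\nu>0$ and $0<p<1$. There are a minimizer $y^\dag$ of $f$ on $\mathtt{C}$ and a number $L^\dag$, both independent of $S,T,\sigma$, with the following property. If $L\ge L^\dag$ and $\eta^2\big(n(\phi^\dag)^2+2q^2S^2\sigma^2\big)\le\nu\alpha_L^4$, then the optimization protocol satisfies
$\Prob\big(\|\phi_L-\one\otimes y^\dag\|^2\le\nu\big)\ge p$.
\end{theorem}

The two adjacency relations of this section lack the range condition of Definition \ref{def:adj}, while the sum of the states is made public without noise. As a result, Theorems 3(i) and 4(ii) of \cite{WLMS} do not hold. The obstruction is of the kind found for exact average consensus in \cite{NTC}.

\begin{proposition}\label{pr:leak}
Each of the two protocols has a pair of $\mu$-adjacent instances whose public transcripts violate \eqref{eq:dp}, for all $S,T,L\ge1$, all $\sigma$ and all edge sequences.
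\end{proposition}

\section{Conclusions}

The privacy and accuracy of PPSC-gossip averaging were derived from one property of a gossip: it sends basis vectors to basis vectors and adds noise along a difference of two of them. The distribution of the edges played no role, so Theorems \ref{th:ppsc} and \ref{th:av} hold for any rule that selects one edge per component in each round, independently of the data and the noise. Privacy for the linear-equation and optimization protocols would require noise that does not cancel, or a narrower adjacency relation.

\appendix

\section{Proof of Theorem \ref{th:ppsc}}\label{app:ppsc}

\subsection{Preliminaries}

The gossip $(i,j)$ is the map $x\mapsto Fx+\gamma_t(e_i-e_j)$, where $Fe_i=e_j$ and $F$ fixes the other basis vectors. A product of such matrices $F$ sends each basis vector to a basis vector of the same component of $\Gp$. Hence every column of $C$ is a basis vector, and every column of $D$ is a difference of two basis vectors, possibly equal. This gives
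\begin{equation}\label{eq:CD}
JC=J,\qquad JD=0,\qquad \|D\|_{\rm F}^2\le2qS .
\end{equation}
Moreover, the entries of $Cv$ are sums over disjoint groups of at most $n_{\max}$ entries of $v$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:C}
\|Cv\|\le\|v\|_1,\qquad \|Cv\|\le\sqrt{n_{\max}}\,\|v\| .
\end{equation}

\subsection{Translating the noise}

Fix an edge sequence and $\mu$-adjacent inputs $\beta,\beta'$. By adjacency, the equation
\[
\sigma Dh=C(\beta-\beta')
\]
has a solution $h$, which we take orthogonal to $\ker D$. Then $\sigma\lp\|h\|\le\|\sigma Dh\|\le\mu$ by \eqref{eq:C}, so
\[
\|h\|\le1/\kappa .
\]
In the Euclidean case, the second bound in \eqref{eq:C} and the larger $\sigma$ give the same inequality.

Write $\gamma=\sigma Z$, where $Z$ has the standard Gaussian density $\varphi$ on $\R^{qS}$. Given $R$, let $B=\{w:C\beta'+\sigma Dw\in R\}$. Then
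\[
\MS(\beta')\in R\iff Z\in B,\qquad\qquad \MS(\beta)\in R\iff Z+h\in B .
\]
The event $h^\top Z>u\|h\|$ has probability at most $\Q(u)=\delta$. At every $w$ with $h^\top w\le u\|h\|$, equation \eqref{eq:kappa} gives
\[
\frac{\varphi(w)}{\varphi(w+h)}=\exp\Big(h^\top w+\frac{\|h\|^2}{2}\Big)\le\exp\Big(\frac{u}{\kappa}+\frac1{2\kappa^2}\Big)=e^\epsilon .
\]
Therefore
\[
\Prob(Z+h\in B)\le\delta+e^\epsilon\int_{\{w:\,w+h\in B\}}\varphi(w+h)\,dw=\delta+e^\epsilon\,\Prob(Z\in B),
\]
which is \eqref{eq:dp}. \qed

\section{Proof of Theorem \ref{th:av}}\label{app:av}

(i) The transcript is a fixed linear function of $\MS(d)$. Apply Theorem \ref{th:ppsc} to the preimage of $R$ under this function.

(ii) Comparison with the complete graph gives $0\preceq A\preceq an(I-J)\preceq I$. The kernel of $A$ is spanned by $\one$, so $\|(I-A)^T-J\|=(1-\lG)^T$. By \eqref{eq:CD} we have $Jx(S)=Jd$, and hence
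\[
\|x(S+T)-Jd\|=\big\|\big((I-A)^T-J\big)x(S)\big\|\le(1-\lG)^T\|x(S)\| .
\]
For every edge sequence, \eqref{eq:CD} and \eqref{eq:C} give
\[
\E_\gamma\|x(S)\|^2=\|Cd\|^2+\sigma^2\|D\|_{\rm F}^2\le n_{\max}\|d\|^2+2qS\sigma^2 .
\]
This proves \eqref{eq:mse}. The last assertion follows from $n_{\max}\le n$ and $qS\le q^2S^2$. \qed

\section{Proofs of Propositions \ref{pr:euclid} and \ref{pr:leak}}

\subsection{Proof of Proposition \ref{pr:euclid}}

Label the path $1,2,3,4$ in order. Here $q=1$, $n_{\max}=4$ and $r^\dag=1/2$, so $S_\rho^\ast=40$.

By the description of the columns of $D$ in Appendix \ref{app:ppsc}, $DD^\top$ is the Laplacian of a multigraph on four vertices. The algebraic connectivity of a nontrivial component is at least that of any of its spanning trees. The paths on two, three and four vertices have algebraic connectivities $2$, $1$ and $2-\sqrt2$, and the star on four vertices has $1$. Thus $\lp^2\ge2-\sqrt2>9/16$, and $\sigma\ge\mu\kappa/\lp$.

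Consider the edge sequences whose first $37$ gossips avoid the edge $\{2,3\}$ and whose last three are $(2,1),(3,4),(2,3)$. Since $(6/5)^{40}>2^{10}>864$, their total probability is
\[
(3/4)^{37}\,8^{-3}=(3/4)^{40}/216>4(5/8)^{40}=1-\rho .
\]
It suffices to show that privacy fails for these sequences. For each of them the output is
\[
y=\big(\beta_1+\beta_2-\gamma_{38},\ \ \gamma_{40},\ \ \gamma_{38}+\gamma_{39}-\gamma_{40},\ \ \beta_3+\beta_4-\gamma_{39}\big).
\]
Take $\beta=\frac\mu2(1,1,-1,-1)$ and $\beta'=0$. Then $\|\beta-\beta'\|=\mu$. Also $C(\beta-\beta')=\mu(e_1-e_4)$ lies in $\range(D)$, because $e_3-e_1$ and $e_3-e_4$ are columns of $D$.

The statistic $(y_1-y_4)/(\sqrt2\sigma)$ has law $\mathcal{N}(0,1)$ under $\beta'$ and law $\mathcal{N}(b,1)$ under $\beta$, where $b=\sqrt2\mu/\sigma=\sqrt{9/8}/\kappa$. On $[u-1,\infty)$ the ratio of the second density to the first is at least $e^{b(u-1)-b^2/2}$. Applied to this event, \eqref{eq:dp} would give
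\[
e^{b(u-1)-b^2/2}\le e^\epsilon+\Q(u)/\Q(u-1).
\]
As $\delta\to0$, we have $u\to\infty$ and $u/\kappa\to\epsilon$. The left side tends to $e^{\epsilon\sqrt{9/8}}$ and the right side to $e^\epsilon$. So \eqref{eq:dp} fails for all small $\delta$. \qed

\subsection{Proof of Proposition \ref{pr:leak}}

Take $m=1$, $\zeta_0=0$ and $\tau\in\{0,\mu\}$. For the first protocol, give every agent the equation $y=\tau$. For the second, give every agent the function $(y-\tau)^2/2$, and let $\mathtt{C}=[0,\mu]$. In both cases the two values of $\tau$ define $\mu$-adjacent instances, and $\phi_0=\tau\one$. By \eqref{eq:CD}, the entries of the first public state vector add up to $n\tau$. The event that this sum vanishes has probability one for $\tau=0$ and probability zero for $\tau=\mu$. Thus \eqref{eq:dp} would give $1\le\delta$. \qed

\section{Proof of Theorem \ref{th:eq}}

Let $P$ be block diagonal with blocks $P_i$, and let $w_l=\phi_l-\one\otimes y^\ast$. Since $\Psi_l(x)-\one\otimes y^\ast=P(x-\one\otimes y^\ast)$, we have $w_l=Pw_l$ and
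\[
w_{l+1}=PJPw_l+P\Delta_l .
\]
Both $P$ and $J$ are orthogonal projections, so $\|PJP\|=\|JP\|^2=\|JPJ\|=\lambda_H$. Put $b_l=(\E\|w_l\|^2)^{1/2}$. Minkowski's inequality and \eqref{eq:Delta} give
\[
b_{l+1}\le\theta b_l+\eta K,\qquad\text{where }\ \theta=\lambda_H+\sqrt n\,\eta,\quad K^2=n^2\|y^\ast\|^2+2mqS\sigma^2 .
\]
As $m\le n$, we have $K^2\le2n(n\|y^\ast\|^2+q^2S^2\sigma^2)$. Write $c=1-\lambda_H^2$. The hypotheses on $\eta$ give $n\eta\le c/10$ and
\[
\theta^2\le\lambda_H^2+3n\eta\le\frac{\varepsilon_0+\lambda_H^2}{1+\varepsilon_0},\qquad
1-\theta\ge\frac c2-\frac c{10}=\frac{2c}5,\qquad
\eta^2K^2\le2\cdot\frac c{10}\cdot\frac{\nu c}{16}=\frac{c^2\nu}{80}.
\]
Since $b_0\le\sqrt n\,\|\zeta_0-y^\ast\|$, we conclude that
\[
b_L\le\theta^Lb_0+\frac{\eta K}{1-\theta}\le\Big(\frac1{\sqrt2}+\frac{\sqrt5}{8}\Big)\sqrt\nu<\sqrt\nu ,
\]
as required. \qed

\section{Proof of Theorem \ref{th:op}}

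We use the standard descent inequality for projected gradient steps, as in \cite{NOP}. First regard the $\Delta_l$ in \eqref{eq:iter} as arbitrary vectors of norm at most one. Let $\Phi(x)=\sum_if_i(x_i)$, and write $J\phi_l=\one\otimes\bar y_l$, so that $\bar y_l\in\mathtt{C}$. Let $y$ be any minimizer of $f$ on $\mathtt{C}$, and put $Y=\one\otimes y$ and $v=J\phi_l+\Delta_l$. Projection is nonexpansive and $\Phi$ is convex, so
\[
\|\phi_{l+1}-Y\|^2\le\|v-Y\|^2-2\alpha_{l+1}\big(\Phi(v)-f(y)\big)+\alpha_{l+1}^2\|\nabla\Phi(v)\|^2 .
\]
We have $\|v-Y\|\le\|\phi_l-Y\|+\|\Delta_l\|$. All these points lie within distance one of $\mathtt{C}^n$, where $\nabla\Phi$ is bounded. Hence there is a constant $K$, depending only on the $f_i$ and $\mathtt{C}$, such that
\begin{equation}\label{eq:descent}
\|\phi_{l+1}-Y\|^2\le\|\phi_l-Y\|^2-2\alpha_{l+1}\big(f(\bar y_l)-f(y)\big)+K\big(\alpha_{l+1}^2+\|\Delta_l\|\big).
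\end{equation}

Run the iteration indefinitely with all $\Delta_l=0$. Summing \eqref{eq:descent} shows that the nonnegative series $\sum_l\alpha_{l+1}(f(\bar y_l)-f(y))$ converges. Since $\sum_l\alpha_l=\infty$ and $\mathtt{C}$ is compact, a subsequence of $(\bar y_l)$ tends to a minimizer $y^\dag$. Take $y=y^\dag$ from now on. Along that subsequence $\phi_{l+1}\to Y$, because $\|\phi_{l+1}-J\phi_l\|=O(\alpha_{l+1})$. So we can fix $N$ with
\[
\|\phi_N-Y\|^2+K\sum_{l>N}\alpha_l^2<\nu .
\]

Now restore the perturbations. The vector $\phi_N$ depends continuously on $\Delta_0,\dots,\Delta_{N-1}$. Summing \eqref{eq:descent} from $N$ to $L-1$ therefore yields a number $\xi\in(0,1)$ such that, for all $L\ge N$,
\[
\sum_{l<L}\|\Delta_l\|\le\xi\quad\Longrightarrow\quad\|\phi_L-Y\|^2\le\nu .
\]
For the actual perturbations, \eqref{eq:Delta}, the bound $\|\phi_l\|^2\le n(\phi^\dag)^2$ and the hypothesis on $\eta$ give $\E\|\Delta_l\|^2\le mn\nu\alpha_L^4$. By Markov's inequality, $\sum_{l<L}\|\Delta_l\|$ exceeds $\xi$ with probability at most $\sqrt{mn\nu}\,L\alpha_L^2/\xi$. This is below $1-p$ for all large $L$. \qed

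\end{document}
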